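# Exponential slowdown of random line search by a multidimensional filter with a small margin

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stojkovska's derivative-free method for $n$ nonlinear equations combines a line search along random directions with a filter that monitors $m$ groups of equations. We ask what the filter does to the rate of convergence. We take uniformly distributed directions and smooth bi-Lipschitz systems of bounded condition number in sufficiently large dimension. With backtracking and no filter, a digit of accuracy asymptotically costs $O(n)$ iterations. With $m\ge C\ln n$ balanced groups and a filter margin at most $c\sqrt m/n$, it almost surely costs at least $e^{cm}$ iterations on *every* such system. For $m=n$, backtracking and margin $\gamma_0/\sqrt n$ with a small fixed $\gamma_0$, the cost is $e^{\Theta(n)}$. For $F(x)=x$ this holds for every fixed $\gamma_0\in(0,1)$.

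**Key words.** systems of nonlinear equations, derivative-free method, filter method, random directions, rate of convergence

**AMS subject classification.** 65H10, 90C56, 90C60

## 1 Introduction

We wish to solve

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is smooth but only its values can be computed. Progress is measured by $f(x)=\frac12\|F(x)\|^2$.

Derivative-free line searches that tolerate summable increases of $f$ were studied in [10] and combined with random directions in [4]. On well-conditioned convex problems, a sufficiently accurate line search along random directions reaches accuracy $\varepsilon$ in $O(n\ln(1/\varepsilon))$ iterations [13].

Filters [5] are another way of accepting points at which $f$ increases. The multidimensional filter of Gould, Leyffer and Toint [6] splits the equations into $m$ groups. It accepts a point that improves on each stored point in at least one group, by a relative margin $\gamma$. The customary range is $\gamma<1/\sqrt m$, since otherwise one stored point can exclude all others. Stojkovska [14] joined a variant of this filter [8] with a derivative-free line search and random directions. There the filter is consulted at every trial step size, in order to avoid short steps, and $m=n$ is recommended. No rate is given. It is natural to ask whether the filter makes random search faster, and how the answer depends on $m$.

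The closest quantitative results known to us concern multiobjective optimization. Dominance among independent random points becomes exponentially rare as objectives are added [7], and additional objectives can slow an evolutionary algorithm on specially chosen discrete problems [1]. There are also worst-case lower bounds for approximating a whole Pareto set [15], and upper bounds for direct search that are exponential in the number of objectives [2, 11]. None of these results gives a lower bound for a filter method, whose stored points are generated adaptively.

We prove a lower bound that holds on each individual system. Let all directions be uniform on the sphere, let $F$ be bi-Lipschitz with condition number at most $\kappa$ and have a Lipschitz Jacobian, and let $n$ be large. The following statements hold almost surely.

* With backtracking, the method converges R-linearly whenever $\gamma<1/\sqrt m$. Without the filter it needs $O(n)$ iterations per digit (Theorem 1).
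* With $m\ge C\ln n$ groups of size at most $2n/m$ and $\gamma\le c\sqrt m/n$, it needs at least $e^{cm}$ iterations per digit (Theorem 2). This holds for backtracking and for safeguarded interpolation, with constants depending only on $\kappa$ and the safeguard.
* For $F(x)=x$, $m=n$ and backtracking, the exponential lower bound extends to $\gamma=\gamma_0/\sqrt n$ for every fixed $\gamma_0\in(0,1)$ (Theorem 3).

The cause is a barrier. When the residual is near its lowest value so far, the filter accepts a long ascent step before the line search has shortened the step enough to find descent. Until exponentially many points have been stored, this happens with overwhelming probability.

Section 2 recalls the algorithm, and Section 3 contains the rate estimates.

## 2 Filter algorithm

The definitions in this section are those of [14].

**Definition 1.** A *forcing function* is a map $\sigma:(0,\infty)\to(0,\infty)$ such that $\sigma(t)=o(t)$ as $t\to0$, and such that $\sigma(t_i)\to0$ implies $t_i\to0$.

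Fix such a function and numbers $\eta_k>0$ with $\sum_k\eta_k=\eta<\infty$. The line-search rule is

$$f(x_k+\alpha d_k)\le(1+\eta_k)f(x_k)-\sigma(\alpha\|F(x_k)\|). \tag{2}$$

If $F(x_k)\ne0$, it holds for all small $\alpha>0$.

Partition $\{1,\dots,n\}$ into groups $I_1,\dots,I_m$ and put $\phi(x)=(\|F_{I_j}(x)\|)_{j=1}^m$, so that $\|\phi(x)\|=\|F(x)\|$. Fix $\gamma\in(0,1)$. For $u,v\in\mathbb R^m_+$, we say that $u$ *blocks* $v$ if

$$v_j\ge u_j-\gamma\max\{\|u\|,\|v\|\}\quad\text{for all } j. \tag{3}$$

A *filter* is a finite list of vectors in $\mathbb R^m_+$, called its entries. Let $0<\tau_1\le\tau_2<1$.

**Algorithm 1.** *Filter algorithm*

**Step 0.** Take $x_0$ with $F(x_0)\ne0$ and set $k=0$. The filter is empty or consists of one vector exceeding $\phi(x_0)$ componentwise.

**Step 1.** Stop if $F(x_k)=0$. Otherwise draw $d_k$ and set $\alpha=1$.

**Step 2.** If (2) holds, go to Step 3. If it fails but no entry blocks $v=\phi(x_k+\alpha d_k)$, delete all entries $u\ge v$, add $v$, and go to Step 3. In the remaining case, replace $\alpha$ by a number in $[\tau_1\alpha,\tau_2\alpha]$ and repeat Step 2.

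**Step 3.** Set $\alpha_k=\alpha$ and $x_{k+1}=x_k+\alpha_kd_k$. Increase $k$ and return to Step 1.

An iteration that adds an entry is a *filter step*. *Backtracking* means $\tau_1=\tau_2=\tau$. The method *without the filter* uses only the test (2).

The trial step sizes cannot jump over an interval $[\tau_1\bar\alpha,\bar\alpha]$ with $\bar\alpha\le1$. Hence

$$\text{if every }\alpha\in[\tau_1\bar\alpha,\bar\alpha]\text{ passes one of the two tests, then }\alpha_k\ge\tau_1\bar\alpha. \tag{4}$$

## 3 Convergence results

Two assumptions are in force throughout this section.

**Assumption 1.** The Jacobian $J$ of $F$ is $H$-Lipschitz in the operator norm, and

$$\|x-z\|\le\|F(x)-F(z)\|\le\kappa\|x-z\|\quad\text{for all }x,z.$$

The lower constant $1$ is a normalization, since rescaling $F$ only changes the forcing function. Thus all nonsingular linear systems are included, with $\kappa$ the condition number. The map $F$ is a bijection, and we denote its zero by $x^*$.

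**Assumption 2.** The directions $d_k$ are independent and uniform on the unit sphere. The trial step sizes of iteration $k$ are measurable functions of $d_0,\dots,d_k$.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\kappa$ and $\tau_1$ and may change from line to line. **We always assume $n\ge C$.**

We use the following standard facts (see [3, 9] for the first three). Here $g$ is a standard normal vector in $\mathbb R^n$.

* **(P1)** If $G$ is $\ell$-Lipschitz, then $\mathbb P(G(g)\le\mathbb EG(g)-t)\le e^{-t^2/(2\ell^2)}$. Also $\mathbb P(|\|g\|-\sqrt n|>t)\le2e^{-c_0t^2}$ for an absolute $c_0>0$.
* **(P2)** With probability at least $1-2e^{-t^2/2}$, all singular values of an $n\times L$ standard normal matrix, $L\le n$, are within $\sqrt L+t$ of $\sqrt n$.
* **(P3)** An $\ell$-Lipschitz function on the unit sphere has variance at most $\ell^2/(n-1)$.
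* **(P4)** If each event of an adapted sequence has conditional probability at least $p$, then the events almost surely occur with lower frequency at least $p$.

Let $\mathcal G_k$ be the $\sigma$-field generated by $d_0,\dots,d_{k-1}$. Put $R_k=\|F(x_k)\|$. Let $r_k$ be the least norm of an entry at the start of iteration $k$, with $r_k=\infty$ for an empty filter. Let $S_k$ be the sine of the angle between $d_k$ and $x_k-x^*$, and put

$$Z_k=-\sqrt n\,\langle\nabla f(x_k),d_k\rangle/\|\nabla f(x_k)\|.$$

Each of $S_k$ and $Z_k$ is independent of $\mathcal G_k$. Since $S_k^2$ has the beta distribution with parameters $(n-1)/2$ and $1/2$, and since Assumption 1 holds,

$$\mathbb P(S_k\le t)\le t^{n-1},\qquad R_{k+1}\ge S_kR_k/\kappa. \tag{5}$$

In particular, the algorithm almost surely never stops.

The variable $Z_k$ is symmetric, has density at most $1$, and satisfies $\mathbb EZ_k^2=1$, $\mathbb EZ_k^4\le3$ and $\mathbb Ee^{tZ_k}\le e^{t^2/2}$. Call iteration $k$ *good* if $\frac12\le Z_k\le4$. By the Paley–Zygmund and Chebyshev inequalities, this has probability at least $\frac3{32}-\frac1{32}=\frac1{16}$.

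We begin with deterministic properties of the filter. Part (iii) is a volume argument of the kind used in [2, 5].

**Lemma 3.1.** *Let $\nu=1-\gamma\sqrt m>0$.*

*(i) If $\|v\|<\nu\|u\|$, then $u$ does not block $v$.*

*(ii) The sequence $r_k$ is nonincreasing, and $R_{k+1}\le r_{k+1}/\gamma$ at every filter step.*

*(iii) For each $t>0$, at most $K=(11/(\gamma\sqrt m))^m$ of the vectors ever added have norm in $(t/2,t]$.*

*Proof.* If $\|v\|\le\|u\|$ and (3) holds, then $\|u\|\le\|v\|+\gamma\sqrt m\|u\|$. This proves (i).

Every former entry is componentwise at least as large as some current entry. So when $v$ is added, each current or former entry $u$ has a component with $0\le v_j<u_j-\gamma\|v\|$. This gives (ii).

It also shows that the cubes of side $\gamma t/2$ centred at the vectors in (iii) are disjoint. They lie in a ball of radius $5t/4$, whose volume is at most $(\frac54t\sqrt{2\pi e/m})^m$. Comparing volumes proves (iii). ■

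Fix $\rho\in(0,1]$ such that $H\rho\le\frac12$ and $\sigma(t)\le t/(4\sqrt n)$ for $t\le\rho^2/\sqrt n$. For $\sigma(t)=t^2$ one can take $\rho=\min\{1/2,1/(2H)\}$.

**Lemma 3.2.** *We have $R_k\le\|\nabla f(x_k)\|\le\kappa R_k$, and for all $\alpha\ge0$,*

$$\|F(x_k+\alpha d_k)\|^2=R_k^2-\frac{2\alpha}{\sqrt n}\|\nabla f(x_k)\|Z_k+\Delta_\alpha(d_k), \tag{6}$$

*where $(1-HR_k)\alpha^2\le\Delta_\alpha(d_k)\le(\kappa^2+HR_k)\alpha^2$. If iteration $k$ is good and $R_k\le\rho$, then*

$$\alpha_k\ge\frac{\tau_1R_k}{3\kappa^2\sqrt n}. \tag{7}$$

*If $\nu>0$ or the filter is absent, then $R_k\to0$ almost surely.*

*Proof.* The singular values of $J$ lie in $[1,\kappa]$, which gives the first claim. The increment $F(x_k+\alpha d_k)-F(x_k)$ has norm in $[\alpha,\kappa\alpha]$ and differs from $\alpha J(x_k)d_k$ by at most $H\alpha^2/2$. Expanding the square gives (6).

At a good iteration with $R_k\le\rho$, every $\alpha\le R_k/(3\kappa^2\sqrt n)$ therefore decreases $f$ by at least $\alpha R_k/(4\sqrt n)\ge\sigma(\alpha R_k)$. Now (4) gives (7).

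Suppose there are infinitely many filter steps. By Lemma 3.1(ii) and (iii), $r_k\to0$. After the first filter step, (2) and Lemma 3.1(ii) give

$$R_k\le e^{\eta/2}r_k/\gamma, \tag{8}$$

so $R_k\to0$.

Otherwise the accepted step satisfies (2) for all large $k$. Then $R_k$ converges and $\sum\sigma(\alpha_kR_k)<\infty$, so $\alpha_kR_k\to0$. If $\lim R_k>0$, then (4), (6) and $\sigma(t)=o(t)$ keep $\alpha_k$ away from zero on the infinitely many good iterations. This is a contradiction. ■

We can now bound the cost from above. The order in part (a) is the familiar one for random directions [13]. We prove it for rule (2) because it is our point of comparison.

**Theorem 1.** *Let backtracking be used. Almost surely,*

*(a) without the filter, $\displaystyle\limsup_{k\to\infty}\frac{\ln R_k}{k}\le-\frac cn$;*

*(b) with the filter and $\nu>0$, we have $r_k\to0$ and*

$$\limsup_{k\to\infty}\frac{\ln R_k}{k}\le-\frac{c}{n\ln(2/(\gamma\nu))}\Big(\frac{\gamma\sqrt m}{11}\Big)^m.$$

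*Proof.* For a constant $\epsilon\in(0,1)$ to be chosen, call iteration $k$ *productive* if it is a filter step or $R_{k+1}^2\le(1-\epsilon/n)R_k^2$. Condition on $\mathcal G_k$, and suppose $R_k\le\rho$ and $\eta_k\le\epsilon/n$. A good iteration that is not productive satisfies

$$\big|\|F(x_k+\alpha d_k)\|^2-R_k^2\big|\le\epsilon R_k^2/n \tag{9}$$

with $\alpha=\alpha_k$. By (6) and (7), $\alpha_k$ is then one of at most $C$ powers of $\tau$ between $\tau R_k/(3\kappa^2\sqrt n)$ and $17\kappa R_k/\sqrt n$.

Fix one such $\alpha$. The gradient of $\Delta_\alpha$ at a unit vector $d$ is $2\alpha(\nabla f(x_k+\alpha d)-\nabla f(x_k))$, of norm at most $2(\kappa^2+HR_k)\alpha^2\le3\kappa^2\alpha^2$. By (P3), $\Delta_\alpha(d_k)$ is within $\epsilon R_k^2/n$ of its mean except with probability $C/(\epsilon^2n)$. When it is, (9) confines $Z_k$ to a fixed interval of length $C\epsilon$.

The iteration is thus productive with probability at least $\frac1{16}-C\epsilon-C/(\epsilon^2n)$. This exceeds $\frac1{32}$ for small $\epsilon$ and large $n$. By Lemma 3.2 and (P4), productive iterations have lower frequency at least $\frac1{32}$, which proves (a).

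For (b), put $r'=\nu\min\{r_k,1\}$. Suppose $\eta_k\le3$ and $R_k<\tau r'/(6\kappa)$. By Lemma 3.1(i), no trial point with $\alpha\le r'/(2\kappa)$ is blocked. Hence $\alpha_k>3R_k$ and $R_{k+1}>2R_k$, so iteration $k$ is a filter step. Since $R_k\to0$, there are infinitely many filter steps, and $r_k\to0$.

Between two consecutive late filter steps, $r_k$ is constant. The residual starts at a value at most $r_k/\gamma$, and it is at least $\tau\nu r_k/(6\kappa)$ at the start of each intermediate iteration. So there are at most $Cn\ln(2/(\gamma\nu))$ productive iterations in between. The number $M_k$ of filter steps before iteration $k$ therefore satisfies

$$\liminf_{k\to\infty} \frac{M_k}{k}\ge \frac{c}{n\ln(2/(\gamma\nu))}.$$

By Lemma 3.1(ii) and (iii), the sequence $2^{M_k/K}r_k$ is eventually bounded. Together with (8), this proves (b). ■

For the lower bound we require groups of comparable size.

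**Assumption 3.** $|I_j|\le2n/m$ for all $j$.

Given $a\in(0,1)$, call group $j$ *heavy* for $y\in\mathbb R^n$ if $\|y_{I_j}\|\ge a\|y\|/\sqrt m$. Call $y$ *$a$-spread* if at least $am$ groups are heavy.

We first show that residuals are spread, however the step sizes depend on the directions. The proof adapts the net argument for compressible vectors from random matrix theory [12]. Put $L=\lfloor n/4\rfloor$.

**Lemma 3.3.** *Let Assumption 3 hold. There is $a=a(\kappa,\tau_1)\in(0,1)$ with the following property. Let $s$ be a finite stopping time, and let $b\in(0,\rho/3]$ be $\mathcal G_s$-measurable. With conditional probability at least $1-e^{-cn}$, the vector $F(x_k)$ is $a$-spread for every $k\in[s,s+L]$ such that $b\le R_k\le2b$ and either $k=s+L$ or $R_s\ge4b$.*

*Proof.* Let $D$ be the matrix with columns $d_s,\dots,d_{s+L-1}$, and let $E$ be its range. The vectors of norm at most $2b$ with at most $2an$ nonzero coordinates have a $2ab$-net $\mathcal N$ of size at most $(5/a^2)^{2an}$.

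For fixed $w\neq0$, the ratio $\operatorname{dist}(w,E)^2/\|w\|^2$ is distributed as $\sum_{i>L}g_i^2/\|g\|^2$. By (P1), it is below $\frac14$ with probability at most $e^{-c_1n}$, where $c_1>0$ is absolute. If $a$ is below an absolute constant, the following therefore hold with probability at least $1-e^{-cn}$:

* $\|z-x_s\|\le2\operatorname{dist}(z-x_s,E)$ for all $z\in F^{-1}(\mathcal N)$;
* the singular values of $D$ lie in $[\frac18,4]$, by (P1) and (P2);
* at least $L/32$ of the iterations $s,\dots,s+L-1$ are good, by Hoeffding's inequality.

Suppose $k$ is as in the statement and $F(x_k)$ is not $a$-spread. Its heavy groups contain fewer than $2an$ coordinates, and the rest of the vector has norm at most $2ab$. So $\|x_k-z\|\le4ab$ for some $z\in F^{-1}(\mathcal N)$. As $x_k-x_s\in E$, we get $\|z-x_s\|\le8ab$ and $\|x_k-x_s\|\le12ab$. The singular value bounds give

$$\Big(\sum_{i=s}^{k-1}\alpha_i^2\Big)^{1/2}\le96ab,\qquad\|x_i-x_k\|\le384ab\quad(s\le i\le k).$$

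Take also $a\le10^{-4}\tau_1/\kappa^2$. Then $b/2\le R_i\le3b$ for $s\le i\le k$. This excludes $R_s\ge4b$, so $k=s+L$. Applying (7) to the good iterations yields

$$96ab\ge\sqrt{\frac L{32}}\,\frac{\tau_1b}{6\kappa^2\sqrt n}\ge\frac{\tau_1b}{76\kappa^2},$$

contrary to the choice of $a$. ■

With this $a$, put

$$\theta=\frac{a^2}{2000},\qquad\beta=\frac{\theta\tau_1}{24\kappa^2},\qquad\lambda=\frac mn.$$

The next lemma shows that an entry whose norm is not appreciably below the current residual is very unlikely to block a long step.

**Lemma 3.4.** *Let Assumption 3 hold and $\gamma\le\beta^2\sqrt m/n$. Let $F(x)$ be $a$-spread with $0<R=\|F(x)\|\le\rho$, and let $u\in\mathbb R^m_+$ satisfy $\|u\|\ge(1-\beta^2\lambda)R$. Put $\bar\alpha=\beta\sqrt\lambda R$. For a uniform unit vector $d$,*

$$\mathbb P\big(u\text{ blocks }\phi(x+\alpha d)\text{ for some }\alpha\in[\tau_1\bar\alpha,\bar\alpha]\big)\le C\sqrt n\,e^{-cm}.$$

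*Proof.* The trial vectors $v=\phi(x+\alpha d)$ have norm below $2R$, and $\nu\ge\frac12$. By Lemma 3.1(i), we may assume $\|u\|\le4R$.

Write $y=F(x)$, $J=J(x)$ and $d=g/\|g\|$. Except with probability $e^{-cn}$, we have $\sqrt n/2\le\|g\|\le2\sqrt n$. Then $\alpha d=\xi g$ with

$$\xi\in\Xi=\big[\tau_1\bar\alpha/(2\sqrt n),\ 2\bar\alpha/\sqrt n\big].$$

Define

$$V_j=\|(y+\xi Jg)_{I_j}\|,\qquad G_\xi(g)=\|(u-V)_+\|,$$

where positive parts are taken componentwise. If $u$ blocks $v$, then $\|(u-v)_+\|\le4\gamma\sqrt mR\le4\beta^2\lambda R$. Also $\|v-V\|\le H\alpha^2/2\le\beta^2\lambda R$. So blocking implies

$$G_\xi(g)\le5\beta^2\lambda R. \tag{10}$$

Fix $\xi\in\Xi$, and put $h=\xi\sqrt m\in[\tau_1\beta\lambda R/2,\,2\beta\lambda R]$. We claim that, for an unconditioned normal vector $g$,

$$\mathbb EG_\xi\ge\theta h. \tag{11}$$

Let $p_j=\|y_{I_j}\|$ and $q_j=\mathbb EV_j$. Jensen's inequality gives $q_j\ge p_j$ and $\mathbb EG_\xi\ge\|(u-q)_+\|$. We may therefore assume $\|(u-q)_+\|<\theta h$. Moreover,

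$$\|q\|^2\le R^2+\kappa^2\xi^2n\le R^2+2\kappa^2\beta Rh,\qquad\|u\|^2\ge R^2-4\beta Rh/\tau_1.$$

Hence $\|q\|^2-\|u\|^2\le\theta Rh$ and $\|q+u\|\le6R$. It follows that

$$\sum_jp_j(q_j-u_j)_+\le\|q\|^2-\|u\|^2+\sum_j(q_j+u_j)(u_j-q_j)_+\le7\theta Rh.$$

A heavy group with $q_j-u_j>\xi$ contributes at least $aRh/m$ to the left side, so there are at most $7\theta m/a\le am/2$ such groups. At least $am/2$ heavy groups thus satisfy $u_j\ge p_j-\xi$.

For one of these groups, put $z=\xi(Jg)_{I_j}$. Then

$$V_j\le\frac{V_j^2+p_j^2}{2p_j}=p_j+\frac{\langle y_{I_j},z\rangle}{p_j}+\frac{\|z\|^2}{2p_j}.$$

The middle term is centred normal with standard deviation at least $\xi$, so it is at most $-3\xi$ with probability above $0.0013$. Since $\mathbb E\|z\|^2\le2\kappa^2\xi^2/\lambda$, the last term has mean at most $2\kappa^2\beta\xi/a\le10^{-4}\xi$. By Markov's inequality, it exceeds $\xi$ with probability at most $10^{-4}$. Hence $\mathbb P(u_j-V_j\ge\xi)\ge10^{-3}$, and

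$$\mathbb EG_\xi\ge m^{-1/2}\sum_j\mathbb E(u_j-V_j)_+\ge ah/2000\ge\theta h.$$

This proves (11).

The function $G_\xi$ is $\kappa\xi$-Lipschitz. By (P1) and (11),

$$G_\xi(g)>\theta h/2\ge6\beta^2\lambda R$$

except with probability $e^{-\theta^2m/(8\kappa^2)}$. Apply this on a grid in $\Xi$ of mesh $\beta^2\lambda R/(2\kappa\sqrt n)$, which has at most $C\sqrt n$ points. When $\|g\|\le2\sqrt n$, the map $\xi\mapsto G_\xi(g)$ is $2\kappa\sqrt n$-Lipschitz. So (10) fails throughout $\Xi$, except with the stated probability. ■

Call $t$ a *record time* if $R_t=\min_{i\le t}R_i$. At such a time every entry has norm at least $R_t$. We come to the main lower bound.

**Theorem 2.** *Let Assumption 3 hold, $m\ge C\ln n$ and $\gamma\le\beta^2\sqrt m/n$.*

*(a) Let $t$ be a finite stopping time that is a record time with $R_t\le\rho/\kappa$. With conditional probability at least $1-e^{-cm}$,*

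$$R_k\ge R_t/8\quad\text{for all }t\le k\le t+e^{cm}.$$

*In particular, this applies to $t=0$ if $R_0\le\rho/\kappa$.*

*(b) For every starting point $x_0\neq x^*$, almost surely $\displaystyle\liminf_{k\to\infty}\frac{\ln R_k}k\ge-e^{-cm}$.*

*Proof.* Put $b=R_t/8$ and $\zeta=\tau_1\beta/(4\kappa)$. For an integer $\ell$ and $t\le k<t+\ell$, consider the following events:

1. $|Z_k|>\zeta\sqrt m$ or $S_k<\frac12$.
2. The conclusion of Lemma 3.3 fails for $s=k$.
3. The point $x_k$ and some entry $u$ added during iterations $t,\dots,k-1$ satisfy the hypotheses of Lemma 3.4, and the blocking event of that lemma occurs for $d=d_k$.

The direction $d_k$ is independent of $x_k$ and of the stored entries. So the union of all these events has probability at most $C\ell^2\sqrt n\,e^{-cm}$. For $\ell=\lceil e^{cm/4}\rceil$ and $m\ge C\ln n$, this is at most $e^{-cm/4}$.

Suppose none of the events occurs, and let $k\in[t,t+\ell)$ be the first index with $R_{k+1}<b$. By (5), $R_k\le2\kappa b\le\rho$. With $\bar\alpha=\beta\sqrt\lambda R_k$, formula (6) gives

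$$R_{k+1}^2\ge R_k^2+\tfrac12\alpha_k(\alpha_k-\tau_1\bar\alpha)\ge R_k^2-\bar\alpha^2/8.$$

Since $R_{k+1}<b\le R_k$, we obtain

$$\alpha_k<\tau_1\bar\alpha,\qquad b>(1-\beta^2\lambda)R_k. \tag{12}$$

In particular $b\le R_k\le2b$. Lemma 3.3 with $s=\max\{t,k-L\}$ shows that $F(x_k)$ is $a$-spread.

Consider the points $x_k+\alpha d_k$ with $\alpha\in[\tau_1\bar\alpha,\bar\alpha]$. Entries added since time $t$ have norm at least $b$. By (12) and the exclusion of event 3, they block none of these points. Older entries have norm at least $8b\ge4R_k$, and block none of them by Lemma 3.1(i). Now (4) gives $\alpha_k\ge\tau_1\bar\alpha$, which contradicts (12). This proves (a).

For (b), let $t_0$ be the first $k$ with $R_k\le\rho/\kappa$, and let $t_{i+1}$ be the first $k>t_i$ with $R_k<R_{t_i}/8$. These are record times, and they are finite by Lemma 3.2. By (a) and (P4), $\liminf t_i/i\ge e^{cm}/2$.

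It remains to control the overshoot at these times. Put $W_j=\max\{0,-\ln(2S_j)\}$. These variables are independent and identically distributed. By (5), $\mathbb EW_j\le2^{1-n}$ and $R_{j+1}\ge e^{-W_j}R_j/(2\kappa)$. For $t_i\le k<t_{i+1}$ it follows that

$$\ln R_k\ge\ln R_{t_0}-(i+1)\ln(16\kappa)-\sum_{j<k}W_j.$$

The strong law of large numbers gives

$$\liminf_{k\to\infty} k^{-1}\ln R_k\ge-2\ln(16\kappa)e^{-cm}-2^{1-n}.$$

Decreasing $c$ proves (b). ■

For $m=n$, Theorem 2 requires $\gamma\sqrt n$ to be small. We next show that no other fixed value of $\gamma\sqrt n$ in $(0,1)$ avoids the slowdown, even on the simplest system.

**Assumption 4.** $F(x)=x$, $m=n$, backtracking is used, and $\gamma=\gamma_0/\sqrt n$ with $0<\gamma_0<1$.

Here $\kappa=1$ and $H=0$. From now on, constants may also depend on $\gamma_0$. We need a stronger form of Lemma 3.3, stating that no small set of coordinates carries much of the residual.

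**Lemma 3.5.** *Let Assumption 4 hold and $0<\epsilon<\frac14$. There are an integer $B$ and constants $\delta,c,C>0$, depending only on $\epsilon,\tau,\gamma_0$, such that the following holds for $n\ge C$ and $N=Bn$. Let $s$ be a finite stopping time with $\sum_{i\ge s}\eta_i\le1$ and $R_i\le\rho$ for all $i\ge s$. With conditional probability at least $1-e^{-cn}$,*

$$\|(x_{s+N})_I\|\le6\epsilon R_{s+N}\quad\text{whenever }|I|\le\delta n.$$

*Proof.* Write $\hat x_i=x_i/R_i$ and $d_i=-n^{-1/2}Z_i\hat x_i+S_iw_i$. Given $\mathcal G_i$ and $Z_i$, the vector $w_i$ is uniform on the unit sphere of $x_i^\perp$. Let $\psi_i$ be the angle between $x_i$ and $x_{i+1}$. Then

$$\sin\psi_i=\alpha_iS_i/R_{i+1},\qquad\cos\psi_i\ge-Z_i/\sqrt n. \tag{13}$$

Let $\bar\psi_i$ be the angle that would result if the filter were ignored in iteration $i$. It is determined by $\mathcal G_i$ and $Z_i$. The angle increases with the step size, so $\bar\psi_i\le\psi_i$, with equality unless $i$ is a filter step.

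Fix a unit vector $z$, and put $X_i=\langle z,\hat x_i\rangle$ and $\omega_i=\langle z,w_i\rangle$. Then

$$X_{i+1}=X_i\cos\psi_i+\omega_i\sin\psi_i,\qquad\mathbb E(e^{t\omega_i}\mid\mathcal G_i,Z_i)\le e^{t^2/(2(n-1))}. \tag{14}$$

For a subinterval $P$ of the window $[s,s+N)$, write $Q_P=\sum_{i\in P}\psi_i^2$. Choose $B$ with $B\tau^2/4608>1+20/\epsilon$. Next choose $A$ with $4Be^{-A/8}\le\epsilon^2/12800$, and then $\xi>0$ with $2\xi A\sqrt B/\gamma_0\le\epsilon^2/1600$. Except with probability $e^{-cn}$, the following hold in the window.

* **(a)** All $i$ satisfy $|Z_i|\le\epsilon\sqrt n$, $|\omega_i|\le\epsilon$ and $\|d_i\|_\infty\le\xi$. At least $N/32$ iterations are good.
* **(b)** $\sum_{i\in P}\omega_i\sin\bar\psi_i\le\epsilon(Q_P+1)/20$ for every $P$.
* **(c)** $\sum_i\omega_i^2\mathbf 1\{n\omega_i^2>A\}\le\epsilon^2/800$.

Statement (a) follows from subgaussian tail bounds. For (b), apply Markov's inequality to

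$$\exp\Big(t\sum_{i\in P}\omega_i\sin\bar\psi_i-\frac{t^2}{2(n-1)}\sum_{i\in P}\bar\psi_i^2\Big),\qquad t=\frac{\epsilon(n-1)}{10}.$$

Its mean is at most $1$ by (14), so each of the at most $N^2$ intervals fails with probability at most $e^{-\epsilon^2(n-1)/200}$.

For (c), the conditional bound $\mathbb P(n\omega_i^2>t)\le2e^{-t/4}$ shows that $\exp(\frac n8\omega_i^2\mathbf 1\{n\omega_i^2>A\})$ has conditional mean at most $1+4e^{-A/8}$. So (c) fails with probability at most $e^{-\epsilon^2n/12800}$.

Assume (a)–(c), and note that $S_i\ge\frac12$. We first show that filter steps are rare. Let $i<i'$ be consecutive filter steps in the window, and put $U=\max\{R_{i+1},R_{i'+1}\}$. The earlier entry does not block the later one, and the residuals between them are at most $2U$. By (13),

$$\gamma U<\|x_{i'+1}-x_{i+1}\|_\infty\le\xi\sum_{l=i+1}^{i'}\alpha_l\le4\xi U\sum_{l=i+1}^{i'}\psi_l.$$

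By the Cauchy–Schwarz inequality, the set $P'$ of filter steps in $P$ therefore has at most $1+4\xi n\sqrt{BQ_P}/\gamma_0$ elements. With (c), this gives $\sum_{P'}\omega_i^2\le\epsilon^2(Q_P+1)/400$ for large $n$. Hence

$$\sum_{i\in P'}|\omega_i|\psi_i\le\epsilon(Q_P+1)/20.$$

Suppose $X_i\ge\epsilon$ throughout $P$. Since $1-\cos\psi\ge\psi^2/5$ on $[0,\pi]$, the last bound, (14) and (b) yield

$$\sum_{i\in P}(X_{i+1}-X_i)\le-\frac{\epsilon Q_P}5+\sum_{i\in P}\omega_i\sin\bar\psi_i+\sum_{i\in P'}|\omega_i|\psi_i\le\frac{\epsilon(1-Q_P)}{10}. \tag{15}$$

By (7), (13) and $R_{i+1}\le R_i+\alpha_i$, a good iteration has $\psi_i\ge\tau/(12\sqrt n)$. If $P$ were the whole window, the right side of (15) would thus be below $-2$, which is impossible.

So there is a last index $p$ in the window with $X_p<\epsilon$. By (13), (14) and (a), $X_{p+1}\le2\epsilon$. Applying (15) to the rest of the window gives $X_{s+N}\le3\epsilon$.

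Finally, let $z$ range over $\frac12$-nets of the unit spheres of all coordinate subspaces of dimension $\lfloor\delta n\rfloor$. These nets contain at most $(5e/\delta)^{\delta n}$ points in total. The failure probability above does not depend on $\delta$, so a union bound with small $\delta$ completes the proof. ■

**Theorem 3.** *Let Assumption 4 hold and $n\ge C(\tau,\gamma_0)$. For every $x_0\ne0$, almost surely*

$$\liminf_{k\to\infty}\frac{\ln R_k}k\ge-e^{-cn},\qquad c=c(\tau,\gamma_0)>0.$$

*Proof.* In this proof put $\beta=(1-\gamma_0)/8$, so that $\nu=8\beta$. Take $B,N,\delta$ from Lemma 3.5 with $\epsilon=\beta/6$. Call $x$ *flat* if $\|x_I\|\le\beta\|x\|$ whenever $|I|\le\delta n$.

We first replace Lemma 3.4. Let $x$ be flat with $0<R=\|x\|\le1$, let $\|u\|\ge(1-\beta^2)R$, and let $\alpha$ be the power of $\tau$ in $(\tau\beta R,\beta R]$. We claim that

$$\mathbb P\big(u\text{ blocks }\phi(x+\alpha d)\big)\le e^{-cn}. \tag{16}$$

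Put $v=\phi(x+\alpha d)$ and

$$U=\max\{\|u\|,(1+\beta)R\}\le\|u\|+2\beta R,\qquad I=\{j:u_j>\gamma U+\beta R/\sqrt n\}.$$

If $|I|\le\delta n$, blocking would give

$$\|u\|\le\|v_I\|+\gamma_0U+\beta R\le\gamma_0\|u\|+5\beta R.$$

This means $\|u\|\le5R/8$, which is false.

Let $|I|>\delta n$. Blocking requires $\sqrt n\,v_j>\beta R$ for all $j\in I$. At least $\delta n/2$ of these indices satisfy $\sqrt n|x_j|\le\sqrt{2/\delta}\,R$. Write $d=g/\|g\|$. For such indices, the events

$$|\sqrt n\,x_j+\alpha g_j|\le\beta R/2$$

are independent, and each has probability at least $c$. Except with probability $e^{-cn}$, one of them occurs and, by (P1),

$$\big|\sqrt n/\|g\|-1\big|\le\beta\big/\big(2+2\sqrt{2/\delta}\big).$$

For that index, $|\alpha g_j|\le(1+\sqrt{2/\delta})R$, and so $\sqrt n\,v_j\le\beta R$. This proves (16).

Let $t_0$ be the first record time $k$ with $\sum_{i\ge k}\eta_i\le1$ and $r_k\le\gamma\rho/2$. It is finite by Theorem 1. By (2) and Lemma 3.1(ii), all residuals from then on are at most $\rho$.

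Let $t\ge t_0$ be a finite stopping time that is a record time. Put $\Lambda=e^{4B}/\beta$ and $b=R_t/\Lambda$. Exclude the three kinds of events used in Theorem 2, with $\zeta=\tau\beta/4$ and with Lemma 3.5 and (16) in place of Lemmas 3.3 and 3.4. For a small $c$ and $\ell=\lceil e^{cn}\rceil\ge N$, their union has probability at most $\frac14$. Exclude also the event $\sum_{i=t}^{t+N-1}Z_i^2>4N$, which has probability at most $\frac14$.

Since $Z_i^2\le n/2$, we have $S_i\ge e^{-Z_i^2/n}$. By (5), $R_i\ge e^{-4B}R_t>b$ for $t\le i\le t+N$. If there is a first $k\in[t,t+\ell)$ with $R_{k+1}<b$, then $k\ge t+N$. Hence $x_k$ is flat, by Lemma 3.5 with $s=k-N$.

The inequalities (12) hold as before, with $\lambda=1$. Consider the trial step size in $(\tau\beta R_k,\beta R_k]$. No entry added since time $t$ blocks the corresponding point, because the events in (16) were excluded. No older entry $u$ blocks it, because $\nu\|u\|\ge8b>2R_k$. Thus $\alpha_k>\tau\beta R_k$, contradicting (12).

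With conditional probability at least $\frac12$, reducing the residual by the factor $\Lambda$ therefore takes more than $e^{cn}$ iterations. The proof of Theorem 2(b), with $\Lambda$ in place of $8$, completes the argument. ■

The three theorems together determine the cost of the choice $m=n$ up to a constant factor in the exponent. Let $T(\varepsilon)=\min\{k:R_k\le\varepsilon\}$.

**Corollary 1.** *Let Assumptions 1–2 hold, with $m=n$, backtracking and $\gamma=\gamma_0/\sqrt n$. Suppose either that $0<\gamma_0\le c(\kappa,\tau)$, or that $F(x)=x$ and $0<\gamma_0<1$. There are $c_1,c_2,n_0>0$, depending only on $\kappa,\tau,\gamma_0$, such that for $n\ge n_0$, almost surely*

$$e^{c_1n}\le\liminf_{\varepsilon\to0}\frac{T(\varepsilon)}{\ln(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{T(\varepsilon)}{\ln(1/\varepsilon)}\le e^{c_2n}.$$

*Without the filter, the upper limit is almost surely at most $C(\kappa,\tau)\,n$.*

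*Proof.* We have $T(\varepsilon)\to\infty$ as $\varepsilon\to0$, and $R_{T(\varepsilon)}\le\varepsilon<R_{T(\varepsilon)-1}$ for small $\varepsilon$. The lower bound follows from Theorem 2 or Theorem 3. The upper bounds follow from Theorem 1. ■

## 4 Conclusions

With uniformly random directions in large dimension, a small-margin filter on $m\ge C\ln n$ balanced groups costs exponentially many iterations in $m$ per digit. This holds on every system satisfying Assumption 1 with bounded $\kappa$, whatever the forcing function, the tolerances $\eta_k$ and the safeguarded interpolation rule. Under the hypotheses of Corollary 1, monitoring each equation separately raises the cost per digit from $O(n)$ to $e^{\Theta(n)}$.

The constants have not been optimized, and the proofs require a very large dimension. The results do not concern Newton-type steps, for which the filter was designed and performs well in experiments [6]. Two questions are left open: the lower bound for general systems when $c\sqrt m/n<\gamma<1/\sqrt m$, and the exact order of the exponent when $\gamma\sqrt m\to0$.
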